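\documentclass[10pt, onecolumn]{IEEEtran}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\swap}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}


\begin{document}

\title{\huge Maximal Entanglement -- Sharp Faithfulness and Exact Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximal entanglement, introduced by Beigi, is a measure of bipartite entanglement that cannot grow under local operations, is constant on tensor powers, and vanishes only on separable states. We prove a sharp quantitative form of the last property. If a finite dimensional state has maximal entanglement at most $t$ and smaller local dimension $d\geq 2$, then its trace distance $\delta$ from the separable states is $O(\min\{1,dt,d^3t^2\})$, and this order is attained for all $d$ and $t$. Conversely, a full-rank state with least eigenvalue $\lambda$ has maximal entanglement at most $6\sqrt{\delta/\lambda}$. We also compute maximal entanglement exactly for isotropic and Werner states in every dimension. It follows that local operations and shared randomness cannot turn any number of copies of an entangled isotropic state into a state of the same dimension and higher fidelity.
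\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Local transformations with shared randomness}\label{sec:intro}

Suppose that Alice and Bob hold as many copies of a state $\rho_{AB}$ as they like, and want to produce one copy of another state. They may use local quantum operations and shared randomness, but they may not communicate. To show that such a task is impossible, we look for a quantity that these operations do not increase, and that does not grow with the number of copies.

Without shared randomness, \emph{maximal correlation} $\mu(\cdot)$ is such a quantity. For distributions it goes back to Hirschfeld, Gebelein and R\'enyi~\cite{Hirschfeld,Gebelein,Renyi}, and Witsenhausen~\cite{Witsenhausen} showed that it is constant on i.i.d.\ copies. Beigi~\cite{Beigi12} extended it to quantum states. Later work gave bounds based on hypercontractivity~\cite{DB}, a formula for Gaussian states~\cite{BR}, and a family of related coefficients~\cite{GT}. However, a single shared random bit already has $\mu=1$.

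\emph{Maximal entanglement} $\mu_\ent(\rho_{AB})$, defined by Beigi in~\cite{Beigi14}, removes this obstacle. It is the infimum of all $t$ such that $\rho_{AB}$ is a mixture of states of maximal correlation at most $t$. The main result of~\cite{Beigi14} is that $\mu_\ent$ is monotone under local operations, is constant on tensor powers, and is \emph{faithful}, i.e., it vanishes exactly on separable states. Faithfulness is proved there by compactness, which gives no estimate of how entangled a state with small $\mu_\ent$ can be. We are also not aware of any state for which $\mu_\ent$ has been computed and is different from $0$ and $1$.

The basic example is the noisy Bell state $(1-\epsilon)\ket{\Phi}\bra{\Phi}+\epsilon I/4$, which is entangled for $\epsilon<2/3$. In this range \cite[Theorem 8]{Beigi14} places its maximal entanglement between $1-3\epsilon/2$ and $1-\epsilon$. There is a similar gap for the best fidelity with $\ket\Phi$ that Alice and Bob can reach from many copies: Ambainis and Yang~\cite{AY} showed that it lies between $1-3\epsilon/4$ and $1-\epsilon/2$. Tight bounds were obtained for other noise models in~\cite{AY,DW}.

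In this paper we first make faithfulness quantitative in both directions. Let $\delta(\rho)$ be the trace-norm distance of $\rho$ from the separable states, let $d\geq 2$ be the smaller local dimension, and let $\lambda_{\min}(\rho)$ be the least eigenvalue of $\rho$. We show that
\begin{align}\label{eq:main}
\frac{2\sqrt{\delta(\rho)}}{\sqrt{(d+1)(d^2-1)}}\;\leq\; \mu_\ent(\rho)\;\leq\; 6\sqrt{\frac{\delta(\rho)}{\lambda_{\min}(\rho)}},
\end{align}
where the second inequality is for full-rank states. The exponents of $\delta$ and $\lambda_{\min}$ are optimal, and the constant on the left is optimal up to a factor $1+O(1/d)$. The second inequality is a special case of a continuity bound for $\mu_\ent$.

We then compute $\mu_\ent$ for isotropic and Werner states in all dimensions. For the noisy Bell state the answer is
\begin{align}\label{eq:qubit}
\mu_\ent=\begin{cases}
1-\epsilon, & 0\leq \epsilon\leq 1/2,\\[2pt]
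\frac12\Big(\sqrt{(2-3\epsilon)(6-3\epsilon)}-(2-3\epsilon)\Big), & 1/2\leq \epsilon\leq 2/3,\\[2pt]
0, & 2/3\leq \epsilon\leq 1.
\end{cases}
\end{align}
As a consequence, the best fidelity in the problem of Ambainis and Yang is $\max\{1-3\epsilon/4,\,1/2\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{States of bounded maximal correlation}\label{sec:mu}

We begin with notation. All registers are finite dimensional, and $d_A,d_B\geq 2$ are the local dimensions. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|$ for the norm of a vector, and $E_{ij}=\ket i\bra j$. The set of separable states is $\Sep$, and
$$\delta(\rho)=\min_{\tau\in\Sep}\|\rho-\tau\|_1.$$
For a state $\sigma=\sigma_{AB}$ let $\Delta_\sigma=\sigma-\sigma_A\otimes\sigma_B$. For operators $X$ on $A$ and $Y$ on $B$ let
$$\Cov_\sigma(X,Y)=\tr\big(\Delta_\sigma\, X\otimes Y^\dagger\big),\qquad \Var_\sigma(X)=\tr(\sigma_AXX^\dagger)-|\tr(\sigma_AX)|^2,$$
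and define $\Var_\sigma(Y)$ in the same way. The maximal correlation $\mu(\sigma)\in[0,1]$ of~\cite{Beigi12,Beigi14} is the least $t\geq 0$ such that
\begin{align}\label{eq:mu}
|\Cov_\sigma(X,Y)|\leq t\sqrt{\Var_\sigma(X)\Var_\sigma(Y)}\qquad\text{for all }X,Y.
\end{align}
Neither side changes when multiples of the identity are added to $X$ and $Y$. So an equivalent condition is
\begin{align}\label{eq:mu2}
|\Cov_\sigma(X,Y)|\leq t\sqrt{\tr(\sigma_AXX^\dagger)\tr(\sigma_BYY^\dagger)}\qquad\text{for all }X,Y.
\end{align}
Here $X,Y$ are arbitrary operators, as in the definition given in~\cite{Beigi14}. It is remarked there that hermitian ones suffice, but this is now known to fail for some states~\cite[Section II]{BR}. Our proofs do use non-hermitian operators.

For $t\geq 0$ let $\mathcal S_t=\{\sigma:\mu(\sigma)\leq t\}$. By~\eqref{eq:mu} this set is compact, is invariant under local unitaries, and contains all product states. It also follows from~\eqref{eq:mu} that for every state $\omega$ and $0\leq t\leq 1$,
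\begin{align}\label{eq:dilute}
t\,\omega+(1-t)\,\omega_A\otimes\omega_B\in\mathcal S_t,
\end{align}
because this mixture has the marginals of $\omega$ and $t$ times its covariances.

The next section rests on three lemmas. The first extends~\eqref{eq:mu2} from product operators to arbitrary observables. It amounts to a bound on one of the quantum $\chi^2$-divergences of~\cite{Temme}; the connection between these and maximal correlation is studied in~\cite{GT}.

\begin{lemma}\label{lem:chi}
Let $\sigma\in\mathcal S_t$, $\pi=\sigma_A\otimes\sigma_B$ and $d=\min\{d_A,d_B\}$. Then for every hermitian $W$,
$$|\tr(W\Delta_\sigma)|\leq t\sqrt{d^2-1}\,\big[\tr(\pi^{1/2}W\pi^{1/2}W)\big]^{1/2}.$$
\end{lemma}

\begin{pf}
Both sides depend only on the compression of $W$ to the support of $\pi$, so we may assume that $\sigma_A,\sigma_B$ are invertible. Work in their eigenbases, with eigenvalues $p_i$ and $q_k$, and let $\Delta_{ik,jl}=\bra{ik}\Delta_\sigma\ket{jl}$.

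With respect to the Hilbert space norms on the right of~\eqref{eq:mu2}, the form $\Cov_\sigma$ has norm at most $t$. It vanishes when $X=I$ or $Y=I$, so its rank is at most $d^2-1$. Hence its squared Hilbert--Schmidt norm is at most $t^2(d^2-1)$. In the orthonormal bases $\{p_j^{-1/2}E_{ji}\}$ and $\{q_k^{-1/2}E_{kl}\}$ this reads
$$\sum_{i,j,k,l}\frac{|\Delta_{ik,jl}|^2}{p_jq_k}\leq t^2(d^2-1).$$
Since $\Delta_\sigma$ is hermitian, the same bound holds with $p_iq_l$ in the denominator. By the Cauchy--Schwarz inequality,
$$\sum_{i,j,k,l}\frac{|\Delta_{ik,jl}|^2}{\sqrt{p_ip_jq_kq_l}}\leq t^2(d^2-1).$$
As $\tr(\pi^{1/2}W\pi^{1/2}W)=\sum\sqrt{p_ip_jq_kq_l}\,|\bra{ik}W\ket{jl}|^2$, one more use of Cauchy--Schwarz gives the claim.
\end{pf}

A hermitian operator $V$ on $AB$ is \emph{block-positive} if its expectation in every product vector is non-negative. The second lemma is not new. It is a dual form of the block-matrix estimate used by Gurvits and Barnum~\cite{GB}, and we include a proof for completeness.

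\begin{lemma}\label{lem:block}
If $V$ is block-positive, then $\|V\|_1\leq \min\{d_A,d_B\}\tr V$.
\end{lemma}

\begin{pf}
Assume $d_A\leq d_B$ and write $V=\sum_{i,j}E_{ij}\otimes V_{ij}$. For every vector $\ket b$ the matrix $[\bra bV_{ij}\ket b]_{ij}$ is positive semidefinite. Fix $i,j$, choose a unitary $U$ with $\tr(V_{ij}U)=\|V_{ij}\|_1$, and let $\{\ket{b_k}\}$ be an orthonormal eigenbasis of $U$. Then
$$\|V_{ij}\|_1\leq\sum_k|\bra{b_k}V_{ij}\ket{b_k}|\leq\sum_k\sqrt{\bra{b_k}V_{ii}\ket{b_k}\bra{b_k}V_{jj}\ket{b_k}}\leq\sqrt{\tr V_{ii}\,\tr V_{jj}}.$$
Summing over $i,j$ gives $\|V\|_1\leq\big(\sum_i\sqrt{\tr V_{ii}}\big)^2\leq d_A\tr V$.
\end{pf}

The third lemma shows that raising the allowed maximal correlation by $s$ lets us lower the expectation of an observable by a constant times $s^2$ times its variance. No dimension enters.

\begin{lemma}\label{lem:perturb}
Let $0\leq t\leq 1$, $0<s\leq 1$ and $\sigma\in\mathcal S_t$. For every hermitian $W$ with $\|W\|_\infty\leq 1$ there is $\sigma'\in\mathcal S_{t+s}$ such that
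$$\tr(W\sigma')\leq\tr(W\sigma)-\frac{s^2}{66}\Big[\tr(W^2\sigma)-\big(\tr(W\sigma)\big)^2\Big].$$
\end{lemma}

\begin{pf}
Denote the bracket by $v^2$, where $0\leq v\leq 1$. We may assume $v>0$. We will rotate a purification of $\sigma$, and then add local noise adapted to the rotation.

Let $\xi$ be a unit vector on $ABR$ that purifies $\sigma$. Then $\chi=v^{-1}\big(W-\tr(W\sigma)I\big)\xi$ is a unit vector orthogonal to $\xi$. Put
$$\theta=\frac{vs^2}{66},\qquad r=\frac s4,\qquad \eta=\frac{\theta^2}{r^2}<1,\qquad \psi=\cos\theta\,\xi-\sin\theta\,\chi,\qquad \zeta=\frac{\xi-\psi}{\|\xi-\psi\|}.$$
Note that $\|\xi-\psi\|\leq\theta=r\sqrt\eta$. Let $\omega$ and $\nu$ be the reduced states of $\psi$ and $\zeta$ on $AB$. Define the channel $\mathcal N_A(Z)=(1-\eta)Z+\eta\tr(Z)\nu_A$, define $\mathcal N_B$ similarly, and let
$$\sigma'=\mathcal N_A\otimes\mathcal N_B(\omega).$$

As a function of the angle $\theta$, the expectation $\langle\psi,W\psi\rangle$ has derivative $-2v$ at $0$, and its second derivative is at most $4$ everywhere. Moreover $\|\sigma'-\omega\|_1\leq 4\eta$. Therefore
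$$\tr(W\sigma')-\tr(W\sigma)\leq-2v\theta+2\theta^2+4\eta\leq-2v\theta+\frac{66\,\theta^2}{s^2}=-\frac{s^2v^2}{66}.$$

It remains to verify~\eqref{eq:mu} for $\sigma'$ with constant $t+s$. We may assume that $\tr(\omega_AX)=\tr(\omega_BY)=0$. Let
$$N_X^2=\|X^\dagger\psi\|^2+\eta\|X^\dagger\zeta\|^2,$$
and define $N_Y$ similarly. Then
\begin{align}\label{eq:var}
\Var_{\sigma'}(X)=(1-\eta)\|X^\dagger\psi\|^2+\eta\|X^\dagger\zeta\|^2-\eta^2|\langle\zeta,X\zeta\rangle|^2\geq(1-\eta)N_X^2,
\end{align}
and the same holds for $Y$. Both partial traces of $\Delta_\omega$ vanish, so $\Delta_{\sigma'}=(1-\eta)^2\Delta_\omega$ and
\begin{align}\label{eq:cov}
\Cov_{\sigma'}(X,Y)=(1-\eta)^2\langle X^\dagger\psi,Y^\dagger\psi\rangle.
\end{align}
This is zero if $N_XN_Y=0$, so by scaling we may assume $N_X=N_Y=1$. Then
$$\|X^\dagger\psi\|\leq1,\qquad\|X^\dagger(\xi-\psi)\|\leq r,\qquad\|X^\dagger\xi\|\leq\|X^\dagger\psi\|+r\sqrt\eta\,\|X^\dagger\zeta\|\leq\sqrt{1+r^2}.$$
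Since $\langle X^\dagger\psi,\psi\rangle=0$, we also have
$$|\tr(\sigma_AX)|=\big|\langle X^\dagger(\xi-\psi),\xi\rangle+\langle X^\dagger\psi,\xi-\psi\rangle\big|\leq 2r.$$
The same four bounds hold for $Y$. Now $\sigma\in\mathcal S_t$ and~\eqref{eq:mu2} give $|\langle X^\dagger\xi,Y^\dagger\xi\rangle|\leq t(1+r^2)+4r^2$. Replacing $\xi$ by $\psi$ changes this inner product by at most $2r+r^2$. Hence
$$|\langle X^\dagger\psi,Y^\dagger\psi\rangle|\leq t+2r+6r^2\leq t+s.$$
Together with~\eqref{eq:var} and~\eqref{eq:cov}, this shows that $\mu(\sigma')\leq t+s$.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Faithfulness of maximal entanglement}\label{sec:faithful}

Let $\mathcal K_t$ be the convex hull of $\mathcal S_t$, which is again compact. In this notation the definition of~\cite{Beigi14} reads
$$\mu_\ent(\rho)=\inf\{t\geq 0:\rho\in\mathcal K_t\}.$$
We will use two immediate consequences.
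\begin{enumerate}
\item[(i)] Let $f$ be a convex function on states, and let $h$ be continuous on $[0,1]$. If $f\leq h(t)$ on $\mathcal S_t$ for every $t\in[0,1]$, then $f(\rho)\leq h(\mu_\ent(\rho))$ for every $\rho$.
\item[(ii)] If $\sigma\in\mathcal S_t$, then any average of $\sigma$ over local unitaries belongs to $\mathcal K_t$.
\end{enumerate}
The following theorem collects the main results of~\cite{Beigi14}.

\begin{theorem}{\rm\cite[Theorems 4--6]{Beigi14}}\label{thm:beigi}
\begin{enumerate}
\item[\rm(a)] $\mu_\ent(\mathcal E\otimes\mathcal F(\rho))\leq\mu_\ent(\rho)$ for all local channels $\mathcal E,\mathcal F$.
\item[\rm(b)] $\mu_\ent(\rho_{AB}\otimes\rho'_{A'B'})=\max\{\mu_\ent(\rho_{AB}),\mu_\ent(\rho'_{A'B'})\}$.
\item[\rm(c)] $\mu_\ent(\rho)=0$ if and only if $\rho$ is separable.
\end{enumerate}
\end{theorem}

The non-trivial direction of (c) is the case $t=0$ of our first theorem.

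\begin{theorem}\label{thm:lower}
Let $d=\min\{d_A,d_B\}$ and $t=\mu_\ent(\rho_{AB})$. Then
$$\delta(\rho)\leq B_d(t):=\max_{0\leq x\leq1}\Big\{t\sqrt{d^2-1}\;x-\frac{x^2}{d+1}\Big\}.$$
In particular, $\delta(\rho)\leq\min\big\{t\sqrt{d^2-1},\ \tfrac14(d+1)(d^2-1)\,t^2\big\}$.
\end{theorem}

\begin{pf}
Since $\delta$ is convex, by (i) it suffices to show that $\delta(\sigma)\leq B_d(t)$ for all $t$ and all $\sigma\in\mathcal S_t$. By the minimax theorem there is a hermitian $W$ with $\|W\|_\infty\leq1$ such that
$$\delta(\sigma)=m-\tr(W\sigma),\qquad\text{where}\quad m=\min_{\tau\in\Sep}\tr(W\tau).$$
The operator $V=W-mI$ is block-positive. Let $\pi=\sigma_A\otimes\sigma_B$, and put
$$y=\tr(V\pi)\geq0,\qquad W_0=V-yI=W-\tr(W\pi)I,\qquad x=\big[\tr(\pi^{1/2}W_0\pi^{1/2}W_0)\big]^{1/2}.$$
By Lemma~\ref{lem:chi},
\begin{align}\label{eq:deltaxy}
\delta(\sigma)=-\tr(V\sigma)=-\tr(W_0\Delta_\sigma)-y\leq t\sqrt{d^2-1}\;x-y.
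\end{align}
We bound $x$ in two ways. First, by H\"older's inequality,
$$x^2=\tr(\pi^{1/2}W\pi^{1/2}W)-\big(\tr(W\pi)\big)^2\leq\|\pi^{1/2}W\pi^{1/2}\|_1\leq1.$$
Second, $\pi^{1/2}$ is a product operator, so $\pi^{1/2}V\pi^{1/2}$ is block-positive, and its trace is $y$. Using $\tr(W_0\pi)=0$ and Lemma~\ref{lem:block} we get
$$x^2=\tr(\pi^{1/2}W_0\pi^{1/2}W)\leq\|\pi^{1/2}V\pi^{1/2}-y\pi\|_1\leq(d+1)y.$$
Substituting $y\geq x^2/(d+1)$ in~\eqref{eq:deltaxy} completes the proof.
\end{pf}

Corollary~\ref{cor:sharp} below shows that this bound is sharp. We now turn to the opposite direction. Every entangled pure state has $\mu_\ent=1$, however close it is to a product state~\cite{Beigi14}. So $\mu_\ent$ is not continuous on the whole state space. On full-rank states it is.

\begin{theorem}\label{thm:upper}
For every full-rank state $\rho_{AB}$ and every state $\tau_{AB}$,
$$\mu_\ent(\rho)\leq\mu_\ent(\tau)+6\sqrt{\frac{\|\rho-\tau\|_1}{\lambda_{\min}(\rho)}}.$$
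\end{theorem}

\begin{pf}
Let $\lambda=\lambda_{\min}(\rho)$, $e=\|\rho-\tau\|_1$ and $s=6\sqrt{e/\lambda}$. We may assume $0<s\leq1$. Take any $t\leq1$ with $\tau\in\mathcal K_t$. It suffices to show that $\rho\in\mathcal K_{t+s}$.

Suppose not. Then there is a hermitian $W$ with $\tr(W\rho)<\min_{\sigma\in\mathcal S_{t+s}}\tr(W\sigma)$. It is not a multiple of $I$, so after shifting and scaling we may assume that its extreme eigenvalues are $\pm1$. Put
$$m=\min_{\sigma\in\mathcal S_t}\tr(W\sigma),\qquad V=W-mI,\qquad g=-\min_{\sigma\in\mathcal S_{t+s}}\tr(V\sigma)\geq0,\qquad\kappa=\frac{s^2}{66}.$$
For $\sigma\in\mathcal S_t$ we have $0\leq\tr(V\sigma)\leq2$. The operators $V$ and $W$ have the same variance, so Lemma~\ref{lem:perturb} gives
$$-g\leq\tr(V\sigma)-\kappa\tr(V^2\sigma)+\kappa\big(\tr(V\sigma)\big)^2\leq(1+2\kappa)\tr(V\sigma)-\kappa\tr(V^2\sigma).$$
The last expression is linear in $\sigma$, so it is at least $-g$ at $\sigma=\tau$ too. Moreover $\tr(V\tau)\leq\tr(V\rho)+e<e-g$. Therefore
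$$\kappa\tr(V^2\tau)<(1+2\kappa)(e-g)+g\leq(1+2\kappa)e.$$
On the other hand, $\rho-\tau$ is traceless, so $\tau\geq(\lambda-e/2)I$. Also $\tr V^2\geq(1-m)^2+(1+m)^2\geq2$. Hence $\tr(V^2\tau)\geq2\lambda-e$. We conclude that $2\kappa\lambda<(1+3\kappa)e$, that is,
$$s^2\lambda<\Big(33+\frac32s^2\Big)e<36e.$$
This contradicts the choice of $s$.
\end{pf}

Taking $\tau$ to be a nearest separable state, or exchanging the roles of $\rho$ and $\tau$, we obtain the following.

\begin{corollary}\label{cor:two-sided}
Both inequalities in~\eqref{eq:main} hold, the second for full-rank $\rho$. Moreover, if $\rho,\tau\geq\lambda I$ with $\lambda>0$, then
$$|\mu_\ent(\rho)-\mu_\ent(\tau)|\leq6\sqrt{\|\rho-\tau\|_1/\lambda}.$$
\end{corollary}

Thus in a neighborhood of any full-rank point on the boundary of $\Sep$, maximal entanglement is within constant factors of $\sqrt\delta$. In particular the exponent of $\delta$ cannot be improved on either side of~\eqref{eq:main}.

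An example shows that the exponent of $\lambda_{\min}$ cannot be improved either. On two qutrits let $\ket\phi=(\ket{11}+\ket{22})/\sqrt2$, and for $0<q\leq1$ let
$$\rho_q=(1-q)\ket{33}\bra{33}+q\Big(\frac34\ket\phi\bra\phi+\frac{I}{36}\Big).$$
Then $\delta(\rho_q)\leq2q$ and $\lambda_{\min}(\rho_q)=q/36$. For $\sigma\in\mathcal S_t$, let $a$ and $b$ be the expectations of $E_{11}+E_{22}$ in $\sigma_A$ and $\sigma_B$. Applying~\eqref{eq:mu2} to each term of $2\ket\phi\bra\phi=\sum_{i,j\leq2}E_{ij}\otimes E_{ij}$ gives
$$2\bra\phi\sigma\ket\phi\leq ab+2t\sqrt{ab}\leq(1+2t)\frac{a+b}2.$$
The two ends are linear in $\sigma$, so the inequality between them holds on $\mathcal K_t$. For $\rho_q$ it reads $14q/9\leq(1+2t)\,11q/12$. Hence $\mu_\ent(\rho_q)\geq23/66$ for every $q$. Letting $q\to0$, we see that a bound $\mu_\ent\leq C\delta^{1/2}\lambda_{\min}^{-\gamma}$ requires $\gamma\geq1/2$.

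%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Isotropic and Werner states}\label{sec:exact}

In the two theorems of this section $d_A=d_B=d\geq2$. Averaging over local unitaries reduces the computation of $\mu_\ent$ on a symmetric family to the maximization of one observable over $\mathcal S_t$. This reduction was used for the noisy Bell state in~\cite[Theorem 8]{Beigi14}, and earlier for entanglement of formation in~\cite{TV,VW}. We solve the resulting maximization problems.

Let $\ket\Phi=d^{-1/2}\sum_i\ket{ii}$, and call $\bra\Phi\rho\ket\Phi$ the \emph{fidelity} of $\rho$. The isotropic state
$$\rho^{(\epsilon)}=(1-\epsilon)\ket\Phi\bra\Phi+\epsilon\frac{I}{d^2},\qquad0\leq\epsilon\leq1,$$
has fidelity $1-\epsilon+\epsilon/d^2$. It is the only $U\otimes\bar U$-invariant state with this fidelity, and an invariant state is separable exactly when its fidelity is at most $1/d$~\cite{HH}. For $0\leq t\leq1$ define
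$$F_d(t)=\frac1d\max_{1/d\leq y\leq1}\Big\{t\Big(\sqrt y+\sqrt{(d-1)(1-y)}\Big)^2+(1-t)\Big(y^2+\frac{(1-y)^2}{d-1}\Big)\Big\}.$$

\begin{theorem}\label{thm:iso}
$F_d$ is an increasing bijection from $[0,1]$ to $[1/d,1]$, and
\begin{align}\label{eq:fid}
\max\{\bra\Phi\rho\ket\Phi:\ \mu_\ent(\rho)\leq t\}=F_d(t).
\end{align}
Moreover,
$$\mu_\ent\big(\rho^{(\epsilon)}\big)=\begin{cases}
1-\epsilon,&0\leq\epsilon\leq1-\frac1d,\\[2pt]
F_d^{-1}(1-\epsilon+\epsilon/d^2),&1-\frac1d\leq\epsilon\leq1-\frac1{d+1},\\[2pt]
0,&1-\frac1{d+1}\leq\epsilon\leq1.
\end{cases}$$
For $d=2$ this is~\eqref{eq:qubit}.
\end{theorem}

\begin{pf}
For a probability vector $p\in\mathbb R^d$ let
$$f_t(p)=t\Big(\sum_i\sqrt{p_i}\Big)^2+(1-t)\sum_ip_i^2.$$
We first show that
\begin{align}\label{eq:iso-opt}
\max_{\sigma\in\mathcal S_t}d\bra\Phi\sigma\ket\Phi=\max_pf_t(p).
\end{align}
Let $\sigma\in\mathcal S_t$. After conjugating by some $U\otimes\bar U$ we may assume that $(\sigma_A+\sigma_B^T)/2$ is diagonal. Its entries are $p_i=(a_i+b_i)/2$, where $a_i$ and $b_i$ are the diagonal entries of $\sigma_A$ and $\sigma_B$. Since $d\ket\Phi\bra\Phi=\sum_{i,j}E_{ij}\otimes E_{ij}$,
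$$d\bra\Phi\sigma\ket\Phi=\tr(\sigma_A\sigma_B^T)+\sum_{i,j}\Cov_\sigma(E_{ij},E_{ji}).$$
The first term equals $\sum_ip_i^2-\frac14\tr\big[(\sigma_A-\sigma_B^T)^2\big]\leq\sum_ip_i^2$. For $i\neq j$, by~\eqref{eq:mu2} and Cauchy--Schwarz,
$$|\Cov_\sigma(E_{ij},E_{ji})|+|\Cov_\sigma(E_{ji},E_{ij})|\leq t\big(\sqrt{a_ib_j}+\sqrt{b_ia_j}\big)\leq2t\sqrt{p_ip_j}.$$
For $i=j$, by~\eqref{eq:mu},
$$|\Cov_\sigma(E_{ii},E_{ii})|\leq t\sqrt{a_ib_i}\sqrt{(1-a_i)(1-b_i)}\leq t\,p_i(1-p_i).$$
These bounds add up to $f_t(p)$. Conversely, given $p$, take $\omega$ in~\eqref{eq:dilute} to be the pure state $\sum_i\sqrt{p_i}\ket{ii}$. This gives a state in $\mathcal S_t$ of fidelity $f_t(p)/d$, and proves~\eqref{eq:iso-opt}.

Next we show that $\max_pf_t(p)=dF_d(t)$. By continuity we may assume $0<t<1$. Let $p$ be a maximizer. All $p_i$ are positive, because the square root has infinite slope at $0$. Let
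$$L=\sum_i\sqrt{p_i},\qquad\varphi(y)=2tL\sqrt y+(1-t)y^2.$$
We have $f_t(p')\geq\sum_i\varphi(p'_i)-tL^2$ for all $p'$, with equality at $p'=p$. So $p$ also maximizes $\sum_i\varphi(p_i)$, and all the $\varphi'(p_i)$ are equal. There is $y_0>0$ such that $\varphi''<0$ on $(0,y_0)$ and $\varphi''>0$ on $(y_0,\infty)$. At most one $p_i$ exceeds $y_0$, since otherwise moving two such coordinates apart would increase the sum. The remaining coordinates coincide, since $\varphi'$ is injective on $(0,y_0]$. So up to a permutation $p=(u^2,v^2,\dots,v^2)$ with $u\geq v>0$ and $u^2+(d-1)v^2=1$. Setting $y=u^2$ gives the expression defining $F_d$.

The function $F_d$ is continuous, with $F_d(0)=1/d$ and $F_d(1)=1$. It is strictly increasing, because $f_t(p)$ is strictly increasing in $t$ when all $p_i$ are positive. Now~\eqref{eq:fid} follows from~\eqref{eq:iso-opt} and (i).

For $\epsilon\geq1-1/(d+1)$ the state $\rho^{(\epsilon)}$ is separable. For smaller $\epsilon$ let $t=F_d^{-1}(1-\epsilon+\epsilon/d^2)$. By~\eqref{eq:fid} we have $\mu_\ent(\rho^{(\epsilon)})\geq t$. Averaging an optimal $\sigma$ in~\eqref{eq:iso-opt} over $U\otimes\bar U$ gives $\rho^{(\epsilon)}$, so by (ii) we have $\mu_\ent(\rho^{(\epsilon)})=t$.

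It remains to derive the closed forms. For $p=(u^2,v^2,\dots,v^2)$,
$$f_t(p)=td+\frac{1-t}d+(d-1)(u-v)^2\Big[\frac{1-t}d(u+v)^2-t\Big].$$
By Cauchy--Schwarz $(u+v)^2\leq d/(d-1)$, so the bracket is non-positive when $t\geq1/d$. For such $t$ we get $F_d(t)=t+(1-t)/d^2$, which gives the first case of the formula. When $d=2$, put $z=2uv\in[0,1]$. Then $f_t(p)=1+tz-(1-t)z^2/2$, so
\begin{align}\label{eq:F2}
F_2(t)=\frac12+\frac{t^2}{4(1-t)}\qquad\text{for }0\leq t\leq\frac12.
\end{align}
The equation $F_2(t)=1-3\epsilon/4$ becomes $t^2=(2-3\epsilon)(1-t)$, whose non-negative root is given in~\eqref{eq:qubit}.
\end{pf}

Now let $\swap=\sum_{i,j}E_{ij}\otimes E_{ji}$ be the swap operator. For $-1\leq w\leq1$ the Werner state
$$\omega^{(w)}=\frac I{d^2}-\frac{1+dw}{d(d^2-1)}\Big(\swap-\frac Id\Big)$$
is the only $U\otimes U$-invariant state with $\tr(\swap\,\omega^{(w)})=-w$. It is separable exactly when $w\leq0$~\cite{Werner}. For $0\leq t\leq1$ define
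$$G_d(t)=\max_{0\leq x\leq1}\frac{t(d^2-2)x-(1-t)x^2}d=\begin{cases}
\dfrac{(d^2-2)^2\,t^2}{4d(1-t)},&t\leq2/d^2,\\[10pt]
\dfrac{(d^2-1)t-1}d,&t\geq2/d^2.
\end{cases}$$
This function is continuous and strictly increasing, with $G_d(0)=0$ and $G_d(1/(d-1))=1$.

\begin{theorem}\label{thm:werner}
Every state $\rho$ satisfies $-\tr(\swap\rho)\leq G_d(\mu_\ent(\rho))$, with equality for $\rho=\omega^{(w)}$, $0\leq w\leq1$. Explicitly, with $r=4dw/(d^2-2)^2$,
$$\mu_\ent\big(\omega^{(w)}\big)=\begin{cases}
\frac12\big(\sqrt{r^2+4r}-r\big),&0\leq w\leq(d^2-2)/d^3,\\[4pt]
\dfrac{1+dw}{d^2-1},&(d^2-2)/d^3\leq w\leq1.
\end{cases}$$
\end{theorem}

\begin{pf}
For a real vector $f$ let $D_f$ be the diagonal matrix with entries $f_i$. For a real unit vector $u$ let $P_u=I-uu^T$.

Let $\sigma\in\mathcal S_t$. After conjugating by some $U\otimes U$ we may assume that $\sigma_A$ is diagonal. Write the diagonal entries of $\sigma_A$ and $\sigma_B$ as $u_i^2$ and $v_i^2$, with $u_i,v_i\geq0$, and put
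$$c_i=u_iv_i,\qquad c=\min_ic_i,\qquad x=\sum_ic_i=u^Tv\in[0,1].$$
Let $K$ be the real matrix with entries $K_{ij}=\bra{ij}\Delta_\sigma\ket{ij}$. Then
\begin{align}\label{eq:swap}
\tr(\swap\sigma)=\sum_ic_i^2+\sum_{i\neq j}\Cov_\sigma(E_{ij},E_{ij})+\tr K.
\end{align}
The first sum is at least $x^2/d$. In the second sum, the $(i,j)$ term has modulus at most $tc_i$ by~\eqref{eq:mu2}, and it is the complex conjugate of the $(j,i)$ term. So the modulus of this sum is at most
$$t\sum_{i\neq j}\min\{c_i,c_j\}=t\Big[(d-1)x-\sum_{i<j}|c_i-c_j|\Big]\leq t\big[(d-1)x-(x-dc)\big].$$
For the last term, apply~\eqref{eq:mu} to $X=D_f$ and $Y=D_g$. This gives
$$|f^TKg|\leq t\,\|P_uD_uf\|\,\|P_vD_vg\|\qquad\text{for all real }f,g.$$
Hence $K=D_uP_uTP_vD_v$ for some matrix $T$ with $\|T\|_\infty\leq t$. The singular values of $P_vP_u$ are $1$, repeated $d-2$ times, together with $x$ and $0$. Therefore
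$$|\tr K|\leq t\|P_vD_vD_uP_u\|_1\leq t\big(c\|P_vP_u\|_1+\|D_vD_u-cI\|_1\big)=t\big[c(d-2+x)+(x-dc)\big].$$
Substituting these bounds in~\eqref{eq:swap} and using $c\leq x/d$, we find
$$-\tr(\swap\sigma)\leq-\frac{x^2}d+t\Big[(d-1)x+\frac xd(d-2+x)\Big]=\frac{t(d^2-2)x-(1-t)x^2}d\leq G_d(t).$$
By (i), this proves the inequality in the theorem.

For the equality it suffices to find, for each $0<t\leq1/(d-1)$, a state $\sigma\in\mathcal S_t$ with $-\tr(\swap\sigma)=G_d(t)$. Indeed, its average over $U\otimes U$ is $\omega^{(w)}$ with $w=G_d(t)$, so (ii) gives $\mu_\ent(\omega^{(w)})\leq t$.

If $t\geq2/d^2$, take $\sigma=\omega^{(w)}$ itself. Then $\Delta_\sigma=-\frac td(\swap-I/d)$ and the marginals are maximally mixed. For traceless $X,Y$ we have $\Cov_\sigma(X,Y)=-\frac td\tr(XY^\dagger)$, so $\sigma\in\mathcal S_t$.

If $t<2/d^2$ and $d=2$, then $-\swap$ is equivalent to $2\ket\Phi\bra\Phi-I$ under a local unitary, and $G_2(t)=2F_2(t)-1$ by~\eqref{eq:F2}. So~\eqref{eq:iso-opt} provides the state.

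Finally let $0<t<2/d^2$ and $d\geq3$. Put
$$x=\frac{t(d^2-2)}{2(1-t)}\in(0,1),\qquad c=\frac xd.$$
Since $dc<1$, there is $z>0$ with $c(z^2+z^{-2}+d-2)=1$. Then
$$u=\sqrt c\,(z,z^{-1},1,\dots,1)^T,\qquad v=\sqrt c\,(z^{-1},z,1,\dots,1)^T$$
are unit vectors with $u_iv_i=c$ for all $i$. The reflection $Q=I-(u+v)(u+v)^T/(1+x)$ maps $v$ to $-u$. Let
$$R=Q+uv^T=QP_v=P_uQ.$$
Then $\|R\|_\infty\leq1$, $Rv=0$, $u^TR=0$ and $\tr R=d-2+x$. Define
$$\sigma=D_u^2\otimes D_v^2-t\sum_{i,j}u_iR_{ij}v_j\,E_{ii}\otimes E_{jj}-tc\sum_{i\neq j}E_{ij}\otimes E_{ji}.$$
Its marginals are $D_u^2$ and $D_v^2$. To see that $\sigma\geq0$, rewrite it as
$$\sigma=\Big[(1-t)D_u^2\otimes D_v^2-tc\,\swap\Big]+\frac t{1+x}\sum_{i,j}u_iv_j(u_i+v_i)(u_j+v_j)\,E_{ii}\otimes E_{jj}.$$
The last sum is positive semidefinite. The bracket is a direct sum of the numbers $(1-t)c^2-tc$, on the vectors $\ket{ii}$, and of $2\times2$ blocks on the pairs $\ket{ij},\ket{ji}$. Each block has positive diagonal and determinant $(1-t)^2c^4-t^2c^2$. All of these are non-negative, because $(1-t)c=t(d^2-2)/(2d)\geq t$ for $d\geq3$. So $\sigma$ is a state. Next,
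$$\Cov_\sigma(X,Y)=-t\sum_{i,j}(u_iX_{ii})R_{ij}\overline{(v_jY_{jj})}-t\sum_{i\neq j}(u_iX_{ij})\overline{(v_iY_{ij})}.$$
Since $\tr(\sigma_AXX^\dagger)=\sum_{i,j}|u_iX_{ij}|^2$, and similarly for $Y$, Cauchy--Schwarz and $\|R\|_\infty\leq1$ give~\eqref{eq:mu2}. Thus $\sigma\in\mathcal S_t$. Lastly,
$$-\tr(\swap\sigma)=-dc^2+tc(d-2+x)+tc\,d(d-1)=\frac{t(d^2-2)x-(1-t)x^2}d=G_d(t).$$
The explicit formula follows by inverting $G_d$.
\end{pf}

Werner states show that Theorem~\ref{thm:lower} is sharp, including its constant as $d\to\infty$.

\begin{corollary}\label{cor:sharp}
Let $d=\min\{d_A,d_B\}$ and $M(t)=\sup\{\delta(\rho_{AB}):\mu_\ent(\rho_{AB})\leq t\}$. For $0\leq t\leq1/(d-1)$,
$$c_d\,B_d(t)\leq M(t)\leq B_d(t),\qquad\text{where}\quad c_d=\frac{(d^2-2)^2}{d(d+1)(d^2-1)}\geq\max\Big\{\frac29,\,1-\frac2d\Big\}.$$
For all $0\leq t\leq1$, $M(t)$ is within universal constant factors of $\min\{1,\,dt,\,d^3t^2\}$.
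\end{corollary}

\begin{pf}
The upper bound is Theorem~\ref{thm:lower}. For the lower bound, embed $\omega^{(w)}$ with $w=G_d(t)$ in $AB$ by local isometries. Its maximal entanglement is at most $t$. The swap, extended by zero, is block-positive and has norm $1$, so this state has $\delta\geq w$. Let
$$\theta=\frac{d^2-2}{(d+1)\sqrt{d^2-1}}\leq1.$$
For every $x\in[0,1]$,
$$G_d(t)\geq\frac{t(d^2-2)\theta x-\theta^2x^2}d=c_d\Big(t\sqrt{d^2-1}\;x-\frac{x^2}{d+1}\Big).$$
So $M(t)\geq G_d(t)\geq c_dB_d(t)$.

For the last claim, note that $\max_{0\leq x\leq1}(ax-bx^2)$ lies between $\min\{a/2,a^2/(4b)\}$ and $\min\{a,a^2/(4b)\}$ for $a\geq0$, $b>0$. So $B_d(t)$ is of order $\min\{dt,d^3t^2\}$, which settles $t\leq1/(d-1)$, where $dt\leq 2$. For larger $t$ we have $1\leq M(t)\leq2$ and $\min\{1,dt,d^3t^2\}=1$.
\end{pf}

We now return to the problem of Section~\ref{sec:intro}.

\begin{corollary}\label{cor:losr}
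Suppose that a state $\sigma$ on $\mathbb C^d\otimes\mathbb C^d$ is obtained from $\rho^{\otimes n}$, for some $n$, by local operations and shared randomness. Here $\rho$ may have any finite local dimensions. With $t=\mu_\ent(\rho)$ we have
$$\delta(\sigma)\leq B_d(t),\qquad\bra\Phi\sigma\ket\Phi\leq F_d(t),\qquad-\tr(\swap\sigma)\leq G_d(t).$$
In particular:
\begin{enumerate}
\item[\rm(a)] If $\rho$ is an entangled isotropic state on $\mathbb C^d\otimes\mathbb C^d$, then $\bra\Phi\sigma\ket\Phi\leq\bra\Phi\rho\ket\Phi$.
\item[\rm(b)] If $\rho$ is an entangled Werner state on $\mathbb C^d\otimes\mathbb C^d$, then $\tr(\swap\sigma)\geq\tr(\swap\rho)$.
\end{enumerate}
\end{corollary}

\begin{pf}
For each value of the shared randomness, the output has maximal entanglement at most $t$ by Theorem~\ref{thm:beigi}. Apply Theorems~\ref{thm:lower}, \ref{thm:iso} and~\ref{thm:werner} to it, and average over the randomness. In case (a) we have $F_d(t)=\bra\Phi\rho\ket\Phi$, and in case (b) we have $G_d(t)=-\tr(\swap\rho)$.
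\end{pf}

Noise can always be added by mixing with $I/d^2$. So in a fixed dimension, copies of $\rho^{(\epsilon)}$ can be transformed to an entangled $\rho^{(\epsilon')}$, exactly or with arbitrarily small error, if and only if $\epsilon'\geq\epsilon$. The analogous statement holds for Werner states. For $d=2$, the best fidelity obtainable from any number of noisy Bell states is $\max\{1-3\epsilon/4,1/2\}$. It is reached by keeping one copy or by preparing a product state. This closes the gap in the depolarization model of~\cite{AY}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Concluding remarks}

We have shown that, in fixed dimensions and for states whose least eigenvalue is bounded away from zero, maximal entanglement is comparable to the square root of the distance from the separable states. We have also computed it on isotropic and Werner states, where it decides which transformations within each family are possible without communication.

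Corollary~\ref{cor:sharp} shows that for $t\leq1/(d-1)$, Werner states are the farthest from separable among all states with $\mu_\ent\leq t$, up to a factor $1+O(1/d)$. We do not know whether they are exactly the farthest. We also do not have a formula for the maximal entanglement of a general two-qubit state.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
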